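# A SHORT PROOF OF FRANK'S THEOREM ON TWO-PART PRICING OF RESOURCES IN INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

Let $A$ be an integer matrix with a row for each of $n$ resources and a column for each activity, and let $c$ be an integer row vector of revenues. For an integer vector $b$ of resources, consider the problem

$$(1)\qquad z(b)=\operatorname{Max}\ c\cdot y$$

subject to

$$(2)\qquad Ay=b,\qquad y\ge 0\ \text{ and integer}.$$

The entries of $A$, $b$ and $c$ may have either sign. Inequalities between vectors, including strict ones, are meant in every component. The dual of the associated linear program minimizes $p\cdot b$ subject to†

$$(3)\qquad pA\ge c .$$

An optimal solution $p^*$ of the dual is called a vector of dual prices.

When activities are divisible, a producer who pays the dual prices gains nothing by leaving an optimal program. With integer activities there may be no single price vector having this property (see Gomory and Baumol [5]). Frank [4, Section V] therefore gave each resource two prices, one for purchases up to a chosen endowment $b^*$ and another for purchases beyond it. His theorem concerns an optimal program which is efficient, in the sense that every smaller endowment earns strictly less. If the dual prices exist and are positive, then some *positive* two-part prices make that program a profit maximum.

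The difficulty lies in keeping the first of the two prices positive. Frank treats it through the periodicity of the difference between the linear and integer optima, which he derives from Gomory's cutting planes. He groups the smaller endowments into residue classes modulo an optimal basis and so reduces them to a finite number.

The closest later work known to us is on exact penalties: Blair and Jeroslow [2], Feizollahi, Ahmed and Sun [3], and Bhardwaj, Narayanan and Pathapati [1]. Wang et al. [8, Lemma 2.1] give a short argument of this kind for pure integer programs, with a penalty proportional to the duality gap. A penalty $\rho\sum_i|b_i-b_i^*|$ added to the dual prices amounts to the two-part prices $p_i^*-\rho$ and $p_i^*+\rho$. These results make no use of efficiency, however, and the first price may come out negative.

Our aim is to prove Frank's theorem from (3) and the fact that a positive integer is at least one. If $g=p^*\cdot b^*-z(b^*)$ is the duality gap, we show that the two prices of resource $i$ may be taken to be

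$$\frac{p_i^*}{1+g}\qquad\text{and}\qquad p_i^*+g .$$

The second price, and the reasoning that goes with it, are Frank's. Our contribution is the first, which reduces the difficult half of the proof to one line.‡ Section I contains the whole proof. Section II shows that efficiency is necessary and that the assumption on $p^*$ can be dropped. Section III gives examples.

---

† In the notation of [4], $A=(B,N)$, $c=(c_B,c_N)$ and $y=(t,x)$. The dual inequalities are printed in reverse in formula (4) of that paper, but its text uses them as in (3).

‡ We know of no earlier proof besides the one in [4]. We have not been able to consult Frank's later book, *Production Theory and Indivisible Commodities* (Princeton, 1969).

---

## I.

A point $(y,-b)$ is *feasible* if it satisfies (2), and *semi-optimal* if in addition $c\cdot y=z(b)$. Fix an endowment $b^*$. For any $b$, define the excess $u$ and the shortfall $w$ by

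$$(4)\qquad u_i=\max(b_i-b_i^*,\,0),\qquad w_i=\max(b_i^*-b_i,\,0),$$

so that $b=b^*+u-w$. If resources cost $p'$ per unit up to $b^*$ and $p''$ per unit beyond it, the profit at a feasible point is

$$(5)\qquad \pi(y,-b)=c\cdot y-p'\cdot b^*-p''\cdot u+p'\cdot w .$$

This is formula (29) of [4]. We write $\pi(b)$ for the same expression with $z(b)$ in place of $c\cdot y$, and $e$ for a row vector of ones.

**DEFINITION:** A semi-optimal point $(y^*,-b^*)$ is *efficient* if $c\cdot y<c\cdot y^*$ at every feasible point $(y,-b)$ with $b\le b^*$ and $b\ne b^*$.

When (3) has a solution $p$, the integers $c\cdot y$ in (1) are bounded above by $p\cdot b$, so $z(b)$ is attained whenever (2) is solvable. The definition then says that $z(b)<z(b^*)$ for each smaller feasible endowment. This is the condition stated in Frank's lemma, and it is the only form in which efficiency enters his proof.

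Frank also gives a definition which compares activity levels instead of revenues, and his lemma asserts that the two agree. They do not, and with that other definition the theorem is false (Section III). No strength is lost by using the present one, since it is necessary for the conclusion (Section II).

**THEOREM:** *Let $(y^*,-b^*)$ be semi-optimal and efficient. Let $p>0$ be any solution of (3), for instance the dual prices $p^*$ when these exist and are positive. Put*

$$(6)\qquad g=p\cdot b^*-c\cdot y^*,\qquad p'=\frac{p}{1+g},\qquad p''=p+g\,e .$$

*Then $0<p'\le p\le p''$, and, the maxima being taken over feasible points,*

$$\operatorname*{Max}_{y,b}\ \pi(y,-b)=\operatorname*{Max}_{b}\ \pi(b)=\pi(b^*).$$

**PROOF:** By (3), every feasible point satisfies $c\cdot y\le pAy=p\cdot b$. In particular $g\ge0$, and so $0<p'\le p\le p''$.

Take any feasible $(y,-b)$, and let $L=c\cdot y^*-c\cdot y$ be the revenue lost by moving to it. By (5), we have to show that

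$$(7)\qquad p'\cdot w\le L+p''\cdot u .$$

For $b=b^*$ this is semi-optimality, so let $b\neq b^*$. Substituting $b=b^*+u-w$ in $c\cdot y\le p\cdot b$ gives

$$(8)\qquad p\cdot w\le L+g+p\cdot u .$$

(a) If $u\ne0$, the integer $e\cdot u$ is at least $1$. Hence (8) gives

$$p'\cdot w\le p\cdot w\le L+g\,e\cdot u+p\cdot u=L+p''\cdot u .$$

(b) If $u=0$, then $b\le b^*$, and by efficiency the integer $L$ is at least $1$. Hence (8) gives

$$p\cdot w\le L+g\le(1+g)L,$$

that is, $p'\cdot w\le L$.

In both cases (7) holds. q.e.d.

In Frank's interpretation, resource $i$ is taxed by $g$ per unit beyond $b_i^*$, and this agrees with the tax in his proof. Up to $b_i^*$ it now receives a subsidy of the fraction $g/(1+g)$ of its price $p_i$, the same fraction for all resources. This proportional form lets us use, in (b), the familiar device of absorbing an additive constant into a multiplicative one. All smaller endowments are covered at once, even if there are infinitely many.

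## II.

The proof did not require $p$ to be optimal in the dual. We now show that efficiency itself supplies a positive solution of (3). The argument is the classical one for efficiency prices in linear activity analysis (Koopmans [6]).

We use Farkas' lemma in the following form [7, Section 7.3]. For a rational matrix $M$ and a rational row vector $d$, either $sM\ge d$ has a solution $s\ge0$, or there is a rational $h\ge0$ with $Mh\le0$ and $d\cdot h>0$.

**LEMMA:** *If an efficient semi-optimal point $(y^*,-b^*)$ exists, then (3) has a solution $p>0$.*

**PROOF:** Let $M$ consist of the row $-c$ followed by the rows of $A$, and let $d=-eM$.

Suppose that the second alternative holds, and scale $h$ to be integer. Then $c\cdot h\ge0$, $Ah\le0$ and $Mh\ne0$. Consider the program $y^*+h$. If $Ah=0$, it uses $b^*$ and earns more than $y^*$, contrary to semi-optimality. If $Ah\ne0$, it uses a smaller endowment and earns at least as much, contrary to efficiency.

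Therefore $(s+e)M\ge0$ for some $s\ge0$. Write $s+e=(q_0,q)>0$. Then $qA\ge q_0c$, and we may take $p=q/q_0$. q.e.d.

**COROLLARY:** *A feasible point $(y^*,-b^*)$ maximizes (5) for some $p'>0$ and $p''>0$ if and only if it is semi-optimal and efficient.*

**PROOF:** Sufficiency follows from the lemma and the theorem. Conversely, suppose that the point maximizes (5), so that (7) holds at every feasible point. For $b\le b^*$ this reads $c\cdot y^*-c\cdot y\ge p'\cdot w$. The right side is zero if $b=b^*$ and positive otherwise. q.e.d.

## III.

Our first example shows that neither price in (6) can be brought closer to $p$ in general. For an integer $k\ge2$, consider

$$(9)\qquad \operatorname{Max}\ y_1+(k+1)y_2\qquad\text{subject to}\qquad ky_1+(k+1)y_2+y_3=b ,$$

with $y\ge0$ and integer. Here $z(b)=0$ for $0\le b<k$, while $z(k)=1$ and $z(k+1)=k+1$. Thus $y^*=(1,0,0)$ with $b^*=k$ is efficient. The dual price is $p^*=1$ and the gap is $g=k-1$, so (6) gives

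$$(10)\qquad p'=1/k,\qquad p''=k .$$

Any prices which support this point must satisfy (7) at $b=0$ and at $b=k+1$. These two conditions are $p'\le1/k$ and $p''\ge k$, so both values in (10) are the best possible. Symmetric prices $p^*-\rho$ and $p^*+\rho$ would require $\rho\ge k-1$, and the first of them would not be positive.

The second example concerns the meaning of efficiency. The activity-level definition in [4] asks that no other feasible point satisfy $(y,-b)\ge(y^*,-b^*)$. Consider

$$(11)\qquad \operatorname{Max}\ y_1+y_2\qquad\text{subject to}\qquad 2y_1+3y_2+y_3=b ,$$

again with $y\ge0$ and integer, and take $b^*=3$ and $y^*=(0,1,0)$. This point is semi-optimal, and $p^*=1/2$ is positive. It meets the activity-level definition, because $y\ge y^*$ and $b\le3$ force $y=y^*$. Yet $y=(1,0,0)$ earns the same revenue with $b=2$, and is more profitable whenever $p'>0$. The theorem must therefore be read with efficiency measured by revenue.

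The same distinction affects the numerical example in Section VI of [4]. There $b^*=(28,27,36)$, and the optimal program, with revenue $52$, leaves one unit of the second resource idle. It pays to give up that unit at any positive price, so no positive two-part prices support this endowment. At $b^*=(28,26,36)$ the revenue is still $52$, and the dual prices $p^*=(\tfrac15,\tfrac25,1)$ give $p^*\cdot b^*=52$. Every smaller endowment earns at most $p^*\cdot b<52$, so this point is efficient. Since $g=0$, formula (6) reduces to $p'=p''=p^*$.

## IV.

For programs with integer data, the points which maximize profit under positive two-part prices are exactly the semi-optimal points whose revenue cannot be earned with fewer resources. Given a positive solution of the dual constraints, the proof uses no basis, cutting plane, periodic function or reduction to a finite set.

Integrality enters the proof of the theorem twice. A producer who exceeds the endowment buys at least one extra unit, and a producer who only cuts back loses at least one unit of revenue. In either event that unit is enough to absorb the duality gap.
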